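# Deciding the existence of robust positively invariant sets for generic linear systems with polytopic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly stable linear discrete-time system with additive disturbances has a nonempty robust positively invariant (RPI) set up to a critical scaling of the disturbance set. This factor can be approximated, but approximations cannot establish that a given scaling equals it. We solve this problem for polytopic constraints and algebraic data under a condition on the system. The condition always holds in dimension at most three. In any dimension and for any disturbance polytope, it holds for all system matrices outside an algebraic hypersurface. Under this condition, the critical scaling factor is transcendental unless an ultimately periodic disturbance attains it. Moreover, it is decidable whether a nonempty RPI set exists, and whether the minimal RPI set meets a given polyhedron. The general case, which includes independent oscillations with equal decay rates, remains open.

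## 1 Introduction

Many robust predictive controllers can be set up only if a robust positively invariant (RPI) set fits into the constraints (see, e.g., [9, 11, 13]). We study whether this prerequisite can be checked exactly for a strictly stable system

$$x(k+1)=A\,x(k)+E\,d(k) \tag{1}$$

with polytopic constraints

$$x(k)\in\mathcal X \quad\text{and}\quad d(k)\in\alpha\mathcal D. \tag{2}$$

Schulze Darup, Schaich, and Cannon [14] showed that the answer is governed by a critical scaling factor (CSF) $\alpha^*$. A nonempty RPI set exists if and only if $\alpha\le\alpha^*$, and the usual recursion for the maximal RPI set terminates if $\alpha\ne\alpha^*$. They also enclose $\alpha^*$ in arbitrarily small intervals and compute it exactly if a power of $A$ is a nonnegative multiple of the identity. These results do not give a decision procedure, since the computations may run forever if $\alpha=\alpha^*$. One has to know when this equality can occur.

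The difficulty comes from oscillating modes, for which the worst disturbance need not become periodic. Fijalkow et al. [8] decide whether a polytope is reachable from the origin if some power of $A$ has real spectrum, which excludes this behavior. Answering a question from [8], Luca, Ouaknine, and Worrell [10] proved that the sum of the positive terms of a damped cosine with algebraic parameters and irrational rotation number is transcendental. They also obtained linear independence results for series with one common rotation coding and multiplicatively independent bases (see also [3]). Shirmohammadi and Worrell [15] proved transcendence of $\sum_k|u(k)|$ for decaying algebraic recurrences of order two whose sign is not ultimately periodic. The recent decision procedure for positivity of simple recurrences [16] concerns the signs of the terms and does not compare such a sum with a threshold.

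We treat systems of arbitrary order with algebraic data under Assum. 2 below, which holds for $n\le3$ and generically for every $n$. First, we show that $\alpha^*$ is algebraic exactly if it is attained by an ultimately periodic disturbance (Thm. 4). Second, we decide the existence of nonempty RPI sets, including the case $\alpha=\alpha^*$ (Thm. 9). Third, we decide whether the minimal RPI set meets a polyhedron (Thm. 10), which extends the main theorem of [8] to generic stable systems.

As in [1, 7, 10, 15], we compare an aperiodic sequence with periodic ones and apply a consequence of the Subspace Theorem, in a way related to [4]. We choose the scales through the correspondence between Diophantine approximation and lattices [5]. The new difficulty in higher dimensions is cancellation. Several rotations can contribute, and a fast mode at an early time can cancel a slow mode at a later time. We exclude complete cancellation by a geometric argument that uses the optimality of the disturbance. No multiplicative independence of the eigenvalues is needed.

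Section 2 fixes the setting. Section 3 contains the transcendence results, and Sect. 4 derives the algorithms. Examples and conclusions follow in Sects. 5 and 6.

## 2 Definitions, Assumptions, and Preliminaries

### 2.1 Notation and invariant sets

Minkowski addition is denoted by $\oplus$. A zonotope is a finite Minkowski sum of segments. A real vector or matrix is *algebraic* if its entries are algebraic numbers. A polyhedron is algebraic if it is defined by finitely many non-strict linear inequalities with algebraic coefficients. Algorithms receive algebraic numbers in an exact representation.

**Definition 1.** A set $\mathcal P\subseteq\mathcal X$ is RPI for (1) with (2) if $A\mathcal P\oplus\alpha E\mathcal D\subseteq\mathcal P$.

Let $\mathcal R_k:=\bigoplus_{j<k}A^jE\mathcal D$ and $\mathcal R_\infty:=\bigcup_k\mathcal R_k$. The closure of $\mathcal R_\infty$ consists of the points $x_d:=\sum_{k\ge0}A^kEd_k$ with all $d_k\in\mathcal D$. Its support function at a row vector $c$ is

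$$h(c)=\sum_{k\ge0}\,\max_{d\in\mathcal D}cA^kEd .$$

Writing $\mathcal X=\{x\mid c_jx\le1,\ j=1,\dots,l_x\}$, the CSF is

$$\alpha^*=1/\max_j h(c_j). \tag{3}$$

Following [14], we call $\alpha\mathcal R_\infty$ the minimal RPI (mRPI) set if $\alpha\le\alpha^*$.

**Definition 2.** A sequence $(d_k)$ in $\mathcal D$ is *worst-case* for $c$ if $cx_d=h(c)$. It is *critical* if $\alpha^*x_d\in\partial\mathcal X$.

Thus, $(d_k)$ is worst-case if and only if every $d_k$ maximizes $cA^kEd$ over $\mathcal D$.

### 2.2 Assumptions on the system and the constraints

**Assumption 1.** The matrices $A\in\mathbb R^{n\times n}$ and $E\in\mathbb R^{n\times m}\setminus\{0\}$ are algebraic, and all eigenvalues of $A$ have modulus less than one. The sets $\mathcal X$ and $\mathcal D$ are algebraic polytopes with the origin in their interiors.

An eigenvalue $\lambda\neq0$ is *aperiodic* if $\lambda/|\lambda|$ is not a root of unity. The *angular rank* of a set of nonzero eigenvalues is the rank of the multiplicative group generated by the numbers $\lambda/|\lambda|$.

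**Assumption 2.** On every circle $|\lambda|=\rho$ that contains an aperiodic eigenvalue of $A$, the eigenvalues are semisimple and have angular rank one. In addition, at least one of the following conditions holds.

- (a) $\mathcal D$ is a zonotope.
- (b) The set of all nonzero eigenvalues has angular rank at most one.
- (c) All eigenvalues are simple, distinct eigenvalues of equal modulus are complex conjugates, and $(A,E(w-w'))$ is controllable for all distinct vertices $w,w'$ of $\mathcal D$.

**Remark 1.** For $n\le3$, there is at most one pair of nonreal eigenvalues, so Assum. 2 holds with (b). Condition (c) implies the whole assumption. For fixed $\mathcal D$, the pairs $(A,E)$ violating (c) form a semialgebraic set with empty interior, and hence lie in an algebraic hypersurface.

### 2.3 Known results from number theory

The first tool is a standard consequence of Baker's theorem [2] (see also [12]).

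**Lemma 1.** *Let $\omega,\omega'$ be algebraic numbers of modulus one, where $\omega$ is not a root of unity. One can compute $C$ and $k_0$ such that $|\omega^k-\omega'|>k^{-C}$ for all $k\ge k_0$.*

Now let $K\subset\mathbb C$ be a number field, with absolute values $|\cdot|_v$ normalized so that the product formula holds. Let $S$ consist of the archimedean places and the places dividing a fixed positive integer $M$. The second tool is due to Evertse [6, Thm. 2] and rests on the Subspace Theorem.

**Lemma 2.** *For all $J\in\mathbb N$ and $\epsilon>0$, there is a $\gamma>0$ with the following property. Let $a_0,\dots,a_J\in K$ be algebraic integers with no vanishing nonempty subsum, and let $H$ be the largest modulus of their conjugates. Then, for every $v\in S$,*

$$|a_0+\dots+a_J|_v\prod_{j=0}^J\prod_{v'\in S}|a_j|_{v'}\ \ge\ \gamma H^{-\epsilon}\max_j|a_j|_v .$$

We use it in the following form, which is proved in the appendix. It is essential that $C_1$ does not depend on the number of terms.

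**Lemma 3.** *For every $C_0>0$, there is a $C_1=C_1(K,S,C_0)$ with the following property. Fix $J$ and $T$, and let $N$ run through a sequence of integers tending to infinity. Let $a_0,\dots,a_J$ be $S$-integers depending on $N$ such that*

- *$|a_0|_v\le e^{C_0N}$ for all $v\in S$,*
- *for $j\ge1$, the limit $\beta_j:=\lim N^{-1}(\log|a_j|_v)_{v\in S}\in\mathbb R^S$ exists and has coordinate sum zero,*
- *$|a_0+\dots+a_J|\le e^{-TN}$.*

*Let $j\ge1$ and $\tau_j:=-\lim N^{-1}\log|a_j|$. If $C_1<\tau_j<T-C_1$, then the terms $a_l$ with $l\ge1$ and $\beta_l=\beta_j$ have sum zero for all large $N$.*

## 3 The arithmetic nature of the critical scaling factor

### 3.1 A dichotomy for the critical scaling

**Theorem 4.** *Under Assums. 1 and 2, the following statements hold.*

1. *For algebraic $c$, the number $h(c)$ is algebraic if and only if $c$ has an ultimately periodic worst-case sequence.*
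2. *The CSF is algebraic if and only if there is an ultimately periodic critical sequence.*
3. *If $A$, $E$, and the vertices of $\mathcal X$ and $\mathcal D$ are rational, then the CSF is rational or transcendental.*
4. *If there is no ultimately periodic critical sequence, then the maximal RPI set is finitely determined for every algebraic $\alpha>0$.*

We first isolate the property that the proof requires. Let $B=A^P$ with $P\ge n$. For $k\geq1$, a sequence $u(k)=cB^kw$ can be written as $\sum_\lambda p_\lambda(k)\lambda^k$, with polynomials $p_\lambda$ and the nonzero eigenvalues $\lambda$ of $B$. The partial sum over $|\lambda|=\rho$ is the *layer* of modulus $\rho$. It is defined for all $k\in\mathbb Z$. The *top layer* is the nonzero layer of largest modulus.

**Definition 3.** Given $P\ge n$ and a decomposition $\mathcal D=\bigoplus_j\mathcal D_j$ into algebraic polytopes, let $\mathcal W_1,\dots,\mathcal W_s$ list the polytopes $A^lE\mathcal D_j$ with $0\le l<P$. A real row vector $c$ is *regular* if $P$, the decomposition, and irrational numbers $\theta_1,\dots,\theta_s$ with algebraic $e^{2\pi\mathrm i\theta_i}$ can be chosen as follows. For all vertices $w,w'$ of $\mathcal W_i$, the sequence

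$$u(k)=cB^k(w-w'),\qquad k\ge1, \tag{4}$$

is zero or has a top layer of one of the forms $\rho^kf(k\theta_i)$ and $\rho^kp(k)$. Here, $f$ is a real trigonometric polynomial of period one and $p$ is a real polynomial.

In the second case, let $f$ be the constant function equal to the leading coefficient of $p$. In both cases, we call $f$ the *profile* of $u$. The next two lemmas are proved in the appendix.

**Lemma 5.** *Under Assums. 1 and 2, every real row vector is regular.*

**Lemma 6.** *Let Assum. 1 hold and let $c$ be regular.*

1. *There is an ultimately periodic worst-case sequence for $c$ if and only if every $\mathcal W_i$ has a vertex $w$ that maximizes $cB^kw$ for all large $k$. For such a vertex, the profiles of all nonzero sequences (4) are nonnegative.*
2. *If a sequence $u$ has algebraic coefficients and a top layer as in Def. 3, then $u(k)f(k\theta_i)>0$ for all $k$ beyond a computable bound.*
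3. *If $c$ is algebraic, then the condition in statement 1 is decidable. If it holds, then $h(c)$ is algebraic and can be computed exactly.*

The core of the paper is the following result on contact between $\mathrm{cl}(\mathcal R_\infty)$ and a polyhedron. The normal $c$ is not assumed to be algebraic, which matters in Sect. 4.2.

**Theorem 7.** *Let Assum. 1 hold, let $c$ be regular, and let $\mathcal T$ be an algebraic polyhedron. Assume that some $z\in\mathrm{cl}(\mathcal R_\infty)\cap\mathcal T$ satisfies $h(c)=cz=\min_{x\in\mathcal T}cx$.*

1. *There is an ultimately periodic worst-case sequence for $c$.*
2. *Every neighborhood of $c$ contains an algebraic $c'$ that has an ultimately periodic worst-case sequence and satisfies $h(c')=\min_{x\in\mathcal T}c'x$.*

**Proof of Thm. 7.** Let $\mathcal V$ be the space of row vectors that annihilate every algebraic vector annihilated by $c$. It is the smallest space that contains $c$ and has an algebraic basis. Order the vertices of each $\mathcal W_i$, let $w_i(k)$ be the first vertex maximizing $cB^kw$, and put

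$$x^*:=\sum_{i}\sum_{k\ge0}B^kw_i(k).$$

Then $cx^*=h(c)$. We can write $z$ in the same form with convex combinations of maximizing vertices in place of $w_i(k)$. For two maximizing vertices $w,w'$, the algebraic vector $B^k(w-w')$ is annihilated by $c$. Hence $\ell z=\ell x^*$ for $\ell\in\mathcal V$.

Next, generate $\mathcal T$ by algebraic points and rays, and let $\bar z$ be a generating point that minimizes $c$. Then $z-\bar z$ is a linear combination of algebraic vectors annihilated by $c$. Therefore,

$$\ell x^*=\ell\bar z\qquad\text{for all }\ell\in\mathcal V. \tag{5}$$

In particular, $\ell x^*$ is algebraic for algebraic $\ell\in\mathcal V$. We prove statement 1 in seven steps.

*Step 1: Switching points.* The zeros of the profiles belonging to $\mathcal W_i$ divide $\mathbb R/\mathbb Z$ into finitely many open arcs. Call $k$ *exceptional* if $u(k)f(k\theta_i)\le0$ for some $i$ and some nonzero sequence (4). For all other $k\ge1$, the vertex $w_i(k)$ depends only on the arc containing $k\theta_i$.

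For large exceptional $k$, some $|f(k\theta_i)|$ is exponentially small in $k$, so $k\theta_i$ is exponentially close to a zero of $f$. If $k<k'$ belong to the same $i$ and the same zero, then $(k'-k)\theta_i$ is within $e^{-\gamma k}$ of an integer, for a fixed $\gamma>0$. By Lem. 1, $k'$ is exponentially large in $k$. Thus, there are $o(\log X)$ exceptional indices below $X$. In particular, every arc contains $k\theta_i$ for some nonexceptional $k$, and so has an associated vertex.

Call $t\in\mathbb R/\mathbb Z$ a *switching point* of $i$ if the vertices $w^-$ and $w^+$ of the arcs immediately to its left and right differ. The sequence

$$u_{i,t}(k):=cB^k(w^+-w^-)$$

is nonzero, since otherwise the ordering would select the same vertex on both arcs. By optimality, its profile is negative immediately to the left of $t$ and positive immediately to the right.

*Step 2: Choice of scales.* Call a sequence of integers $N\to\infty$ *admissible* if, for every fixed $L$, the interval $[N/L,LN]$ eventually contains no exceptional index. Such sequences exist by Step 1. Consider the lattices of covolume one

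$$\Lambda_i(N):=\{(k/N,\ N(k\theta_i-j))\mid k,j\in\mathbb Z\}.$$

We denote the two coordinates by $\xi$ and $\eta$. Call $i$ *thin* if the shortest nonzero vector of $\Lambda_i(N)$ tends to zero, and *thick* otherwise. Choose an admissible sequence with as many thin indices as possible. This maximality persists if we pass to a subsequence or multiply all $N$ by a fixed positive integer.

For thin $i$, let $(q_i/N,N\delta_i)$ be a shortest vector, with $q_i\ge1$. Call $k\ge0$ a *crossing* of a switching point $t$ if $t$ lies in the open arc of length $|\delta_i|$ between $(k-q_i)\theta_i$ and $k\theta_i$. Two crossings of $t$ in $[0,LN]$ would give a lattice vector with $0<\xi\le L$ and $|\eta|<N|\delta_i|$. Its determinant with the shortest vector is an integer tending to zero. For large $N$, it would thus be a nonzero integer multiple of the shortest vector, contrary to the bound on $|\eta|$.

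Hence, the second crossing of $t$ divided by $N$ tends to infinity. Pass to a subsequence on which each first crossing divided by $N$ converges in $[0,\infty]$, and multiply $N$ by a large fixed integer. For every $L$ and all large $N$, no thin index then has a crossing in $[N,LN]$.

For thick $i$, maximality shows that the shortest vectors stay bounded away from zero. By Mahler's compactness criterion, we may assume that bases of $\Lambda_i(N)$ converge to a basis of a lattice $\Lambda_i$. For each switching point $t$, we may also assume that some point of $\Lambda_i(N)-(0,Nt)$ converges. These translates then converge to a translate $\Lambda_{i,t}$ of $\Lambda_i$. The convergent base points and bases attach to every $p\in\Lambda_{i,t}$ an integer $k(p)$, which depends on $N$, is affine in $p$, and satisfies

$$k(p)/N\to\xi(p),\qquad k(p)\theta_i\equiv t+\frac{\eta(p)+o(1)}N\pmod 1. \tag{6}$$

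We claim that $\xi$ and $\eta$ are both injective on $\Lambda_i$. If a nonzero vector had $\eta=0$, replace $N$ by $NM_N$, where the integers $M_N$ tend to infinity. If it had $\xi=0$, use $\lfloor N/M_N\rfloor$ instead. If $M_N$ grows slowly enough, then the new sequence is admissible, all thin indices remain thin, and $i$ becomes thin. This contradicts maximality.

For thick $i$, finally fix $p_i\in\Lambda_i$ with $\xi(p_i)>0$. Define the integer $q_i$ so that $q_i/N$ is the first coordinate of the corresponding vector of $\Lambda_i(N)$.

*Step 3: A periodic comparison.* Let $\tilde w_i(k):=w_i(k)$ for $k<N+q_i$ and $\tilde w_i(k):=\tilde w_i(k-q_i)$ afterwards. Define

$$\tilde x:=\sum_i\sum_{k\ge0}B^k\tilde w_i(k),\qquad \Delta:=\prod_i\det(I-B^{q_i})\ne0 .$$

Let $\ell$ range over an algebraic basis of $\mathcal V$. Choose $K$ and $S$ so that the nonzero eigenvalues of $B$ are $S$-units and all other fixed algebraic data are $S$-integers. These data include $\ell x^*$ and the coefficients of the sequences $\ell B^k(w-w')$. Summing the geometric series and using $q_i=O(N)$, we find that

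$$a_0:=\Delta\,\ell(\tilde x-x^*)\ \text{ is an $S$-integer with }\ |a_0|_v\le e^{C_0N}\quad(v\in S) \tag{7}$$

for a constant $C_0$.

Fix $L$. For large $N$, thin indices satisfy $\tilde w_i(k)=w_i(k)$ for all $k\le LN$. For thick $i$ and $k\in[N,LN]$, we have $\tilde w_i(k)=w_i(\tilde k)$, where $\tilde k\in[N,N+q_i)$ differs from $k$ by $O(L)$ periods. The points $k\theta_i$ and $\tilde k\theta_i$ have distance $O(L/N)$ in $\mathbb R/\mathbb Z$, and their vertices differ only if a switching point $t$ lies between them. In that case, $k=k(p)$ for one of finitely many points $p\in\Lambda_{i,t}$.

For $p\in\Lambda_{i,t}$ with $k(p)\ge N$, let $\chi(p)$ and $\tilde\chi(p)$ be the indicators of $w_i(k(p))=w^+$ and $\tilde w_i(k(p))=w^+$, respectively. Set both to zero if $k(p)<N$. Along a diagonal subsequence, each indicator is eventually independent of $N$. We obtain

$$\Big|\,a_0+\Delta\sum_{i\text{ thick},\,t}\ \sum_{\substack{p\in\Lambda_{i,t}\\ \xi(p)\le L}}\big(\chi(p)-\tilde\chi(p)\big)\,\ell B^{k(p)}(w^+-w^-)\Big|\le e^{-\gamma LN} \tag{8}$$

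for large $N$. The sum has finitely many nonzero terms, and $\gamma>0$ does not depend on $L$.

We record how the indicators behave for $\xi(p)>1$. If $\eta(p)\ne0$, then $\chi(p)$ is the indicator of $\eta(p)>0$. Further, put

$$\zeta(p):=\eta(p)-\xi(p)\,\eta(p_i)/\xi(p_i).$$

Subtracting multiples of $p_i$ does not change $\zeta$, and $\tilde k/N$ is bounded. Hence $\tilde\chi(p)$ is the indicator of $\zeta(p)>0$ whenever $|\zeta(p)|$ exceeds a fixed constant.

*Step 4: An exact identity.* Let $\Gamma$ be the group generated by the nonzero eigenvalues of $B$. The moduli of its elements form a free abelian group, which we identify with $\mathbb Z^r$. This gives a homomorphism $\nu:\Gamma\to\mathbb Z^r$ and a linear form $\tau$ on $\mathbb R^r$ with $\tau(\nu(\mu))=-\log|\mu|$. We also write $\nu(\rho)$ for $\nu(\mu)$ if $|\mu|=\rho$.

Expand $\Delta$ and the sequences in (8) in terms of eigenvalues. Apart from $a_0$, every term has the form $a\,k(p)^j\mu$, with a fixed $S$-integer $a\neq0$ and a monomial $\mu\in\Gamma$ depending on $N$. Define its *degree* as $\lim\nu(\mu)/N\in\mathbb R^r$. A term of degree $g$ has decay rate $\tau(g)$ in the sense of Lem. 3.

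If two terms have the same vector $\beta$ in Lem. 3, then the quotient $\mu$ of their monomials satisfies $\log|\mu|_v=o(N)$ for all $v\in S$. The logarithmic embedding of the $S$-units has discrete image and finite kernel, so $\nu(\mu)=o(N)$. The two terms thus have the same degree.

Now fix $g$ with $\tau(g)>C_1$, and take $L$ so large that (8) contains all terms of degree $g$ and $\tau(g)<\gamma L-C_1$. By Lem. 3, the terms of degree $g$ have sum zero for large $N$. This holds for each $\ell$ in the basis of $\mathcal V$, and by linearity it holds for $c$ in place of $\ell$.

To work with these identities, let $\mathbb F$ be the field of complex sequences indexed by $N$, modulo a nonprincipal ultrafilter. It is algebraically closed. A *sheet* is a triple $\sigma=(i,t,\rho)$, where $i$ is thick, $t$ is a switching point of $i$, and $u_{i,t}$ has a nonzero layer of modulus $\rho$. For $p\in\Lambda_{i,t}$, let $\varphi_\sigma(p)\in\mathbb F$ be the value of this layer at $k(p)$. Its degree is

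$$\iota_\sigma(p):=\xi(p)\,\nu(\rho).$$

The map $\iota_\sigma$ is injective by Step 2. Let $G\subset\mathbb R^r$ be the finitely generated group spanned by all these degrees and by the degrees of the monomials of $\Delta$. Define $\Psi_\sigma:G\to\mathbb F$ by

$$\Psi_\sigma(\iota_\sigma(p)):=\big(\chi(p)-\tilde\chi(p)\big)\varphi_\sigma(p)$$

and by zero elsewhere, and put $\Psi:=\sum_\sigma\Psi_\sigma$. Let $\Delta_{g'}\in\mathbb F$ be the part of $\Delta$ of degree $g'$. These finitely many parts are not all zero. We have shown that

$$\sum_{g'}\Delta_{g'}\Psi(g-g')=0\qquad\text{whenever }\tau(g)>C_1. \tag{9}$$

*Step 5: Jumps.* A *cut* is a pair $(\Pi,y)$ of the following kind. The set $\Pi$ is a coset of a rank-two subgroup of $G$ with torsion-free quotient. The function $y:\Pi\to\mathbb R$ is affine and injective, and $(\tau,y)$ maps $\Pi$ onto a translate of a lattice in $\mathbb R^2$. We identify cuts with equal $\Pi$ and proportional $y$. Since $y$ is injective, $G$ acts freely on cuts by translation.

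Each sheet defines a cut $(\Pi_\sigma,y_\sigma)$. Here, $\Pi_\sigma$ contains the image of $\iota_\sigma$ with finite index, and $y_\sigma(\iota_\sigma(p))=\eta(p)$. We regard $\varphi_\sigma$ as a function on $\Pi_\sigma$ by extending it by zero. It is an exponential polynomial on $\Pi_\sigma\cong\mathbb Z^2$, that is, an $\mathbb F$-linear combination of products of polynomials and characters. Indeed, $k(p)$ is affine in $p$, characters of a sublattice extend, and the indicator of a coset of finite index is a combination of characters.

For a cut and $\epsilon>0$, consider the half-strips

$$\Sigma^\pm:=\{g\in\Pi\mid\tau(g)>1/\epsilon,\ \ 0<\pm y(g)<\epsilon\}.$$

An exponential polynomial that vanishes on either half-strip is zero. To see this, let $R$ be the dimension of the span of its translates. Since $y$ is injective, the Euclidean algorithm gives bases of $\mathbb Z^2$ on which the linear part of $y$ is arbitrarily small. By Kronecker's theorem, each half-strip thus contains an $R\times R$ grid spanned by a basis. In each basis direction, the function satisfies a reversible linear recurrence of order at most $R$, so its zeros propagate from the grid to all of $\Pi$.

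We claim that, for small $\epsilon$, every translate of $\Psi_\sigma$ agrees on $\Sigma^+$ and on $\Sigma^-$ with exponential polynomials on $\Pi$. Their difference is its *jump* at the cut. There are two cases.

- If the translate of $\Pi_\sigma$ differs from $\Pi$, it meets $\Pi$ in at most a coset of rank one. This coset has finitely many points with $|y|<1$. The function therefore vanishes on both half-strips for small $\epsilon$.
- If it equals $\Pi$, then $\xi$, $\eta$, and $\zeta$ are affine functions of $(\tau,y)$, and $\xi\to\infty$ along the half-strips. The function $\zeta$ is neither constant nor injective on $\Pi$, so its $\tau$-coefficient is nonzero. Hence $\tilde\chi$ is constant on $\Sigma^+\cup\Sigma^-$. Likewise, $\eta$ has constant sign there, and $\chi$ is constant, unless $\eta$ is proportional to $y$.

This proves the claim. It also shows that $\Psi_\sigma$ has jump zero at every cut other than its own, where its jump is $\mathrm{sgn}(y_\sigma/y)\,\varphi_\sigma$. Jumps are linear and commute with translations.

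We deduce that *all jumps of $\Psi$ vanish*. Otherwise, choose a $G$-orbit of cuts containing a nonzero jump. Identify it with $G$, and give $G$ a translation-invariant total order. Take the largest of the finitely many cuts in this orbit with a nonzero jump, and translate it by the largest $g'$ with $\Delta_{g'}\ne0$. At the resulting cut, exactly one summand of (9) has a nonzero jump. This is impossible, because the sum vanishes for large $\tau$.

*Step 6: There are no sheets.* Suppose that sheets exist. For thick $i$, let $X_i\subset\mathbb R$ be the rational span of $\xi(\Lambda_i)$. Let $\eta_i:X_i\to\mathbb R$ be the $\mathbb Q$-linear map whose graph contains $\Lambda_i$. Call $i$ and $i'$ equivalent if $X_i=X_{i'}$ and $\eta_i,\eta_{i'}$ are proportional. Choose real numbers $b_i\neq0$ with $b_i\eta_i=b_{i'}\eta_{i'}$ for equivalent indices.

For $\sigma=(i,t,\rho)$ and $p\in\Lambda_{i,t}$, put $\kappa:=-\log\rho$ and

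$$Z(\sigma,p):=\kappa\,\big(\xi(p),\,b_i\eta(p)\big)\in\mathbb R^2 .$$

Suppose that $\sigma$ and $\sigma'=(i',t',\rho')$ define the same cut. Then the integer vectors $\nu(\rho)$ and $\nu(\rho')$ are proportional, so $\kappa/\kappa'$ is rational. It follows that $i$ and $i'$ are equivalent, and that $\kappa b_iy_\sigma$ and $\kappa'b_{i'}y_{\sigma'}$ have the same linear part. Being proportional, these two functions are equal. Since also $\tau(\iota_\sigma(p))=\kappa\xi(p)$, we have, for sheets with the same cut,

$$\iota_\sigma(p)=\iota_{\sigma'}(p')\quad\Longrightarrow\quad Z(\sigma,p)=Z(\sigma',p'). \tag{10}$$

Among all pairs $(\sigma,p)$ with $\eta(p)\ne0$, choose one that minimizes $\|Z(\sigma,p)\|$. This is possible because the values of $Z$ lie in finitely many translates of lattices. Every minimizing pair belongs to the top layer of its sequence $u_{i,t}$, since a larger modulus would give a smaller $\kappa$.

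Evaluate the jump of $\Psi$ at the cut $(\Pi_\sigma,y_\sigma)$ in the point $g=\iota_\sigma(p)$. The result is

$$\sum\mathrm{sgn}(y_{\sigma'}/y_\sigma)\,\varphi_{\sigma'}(p'), \tag{11}$$

where the sum runs over the pairs with the same cut and $\iota_{\sigma'}(p')=g$. By (10), all these pairs are minimizing, so they all belong to top layers. By (6) and the sign property in Step 1, $\varphi_{\sigma'}(p')$ has the sign of $\eta(p')=y_{\sigma'}(g)$ for large $N$. Thus, every term of the nonempty sum (11) has the sign of $y_\sigma(g)\ne0$. This contradicts Step 5.

*Step 7: Conclusion.* No thick index has a switching point, so (8) reads $|a_0|\le e^{-\gamma LN}$. For large $L$ and $N$, Eq. (7) and the product formula force $a_0=0$. This holds for every basis vector $\ell$, so $c\tilde x=cx^*=h(c)$. The sequences $\tilde w_i$ are ultimately periodic. Choosing fixed preimages of their values in the sets $\mathcal D_j$ proves statement 1.

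*Statement 2.* By Lem. 6, we may now choose the maximizing vertices $w_i(k)$ to be ultimately equal to fixed vertices $w_i$. The proof of (5) applies to this choice as well. Consider the following conditions on $c'\in\mathcal V$:

$$c'B^k(w_i(k)-w)\ge0\ \text{ for all $i$, $k$, and vertices $w$ of $\mathcal W_i$},\qquad c'\bar z=\min_{x\in\mathcal T}c'x. \tag{12}$$

The last condition amounts to finitely many linear inequalities. All inequalities in (12) are homogeneous, have algebraic coefficients, and hold for $c$. Each is therefore strict at $c$ or an identity on $\mathcal V$.

Consider the nonzero sequences $cB^k(w_i-w)$. A term $k^j\lambda^k$ that is absent for $c$ is absent for every $c'\in\mathcal V$. The profile thus extends to a function $f_{c'}$ that is linear in $c'\in\mathcal V$ and is the profile for $c'$ whenever it is not the zero function. Let $\mathcal K\subseteq\mathcal V$ be the set where all these functions are nonnegative and not identically zero.

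The set $\mathcal K$ contains $c$ and is semialgebraic over the real algebraic numbers. By the Tarski–Seidenberg principle, its algebraic points are dense in it. Their span contains $c$ and hence equals $\mathcal V$. Choose an algebraic basis $\ell_1,\ell_2,\dots$ of $\mathcal V$ in $\mathcal K$.

By statement 2 of Lem. 6, the $\ell_j$ satisfy all but finitely many inequalities in (12). Those that they violate are strict at $c$. Hence $c+\sum_j\epsilon_j\ell_j$ satisfies (12) for all sufficiently small $\epsilon_j>0$. These points form an open subset of $\mathcal V$, which contains algebraic points $c'$ arbitrarily close to $c$. For them, (5) and (12) give $h(c')=c'x^*=\min_{x\in\mathcal T}c'x$, and the $w_i(k)$ yield an ultimately periodic worst-case sequence. ∎

**Proof of Thm. 4.** *Statement 1.* By Lem. 5, $c$ is regular. If $h(c)$ is algebraic, apply Thm. 7 with $\mathcal T=\{x\mid cx\ge h(c)\}$. The converse is part of Lem. 6.

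*Statement 2.* A sequence is critical if and only if it is worst-case for some $c_j$ attaining the maximum in (3). The claim thus follows from statement 1.

*Statement 3.* If $\alpha^*$ is algebraic, take an ultimately periodic worst-case sequence for such a $c_j$. Replace each of its values by a fixed vertex of the smallest face of $\mathcal D$ containing that value. The new sequence $d$ is still worst-case and ultimately periodic. Summing the geometric series shows that $x_d$ is rational, and so is $\alpha^*=1/(c_jx_d)$.

*Statement 4.* By statement 2, every algebraic $\alpha$ differs from $\alpha^*$. Hence [14, Thm. 6(iv)] applies. ∎

### 3.2 A related result on linear recurrence sequences

Theorem 7 requires regularity of only one vector, so it places no condition on the layers below the top. Recall that a linear recurrence sequence is nondegenerate if no quotient of distinct characteristic roots is a root of unity.

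**Corollary 8.** *Let $u_1,\dots,u_m$ be nonzero, nondegenerate, real algebraic linear recurrence sequences with characteristic roots in $0<|\lambda|<1$. Assume that each has at most three roots of maximal modulus, and that these roots are simple. Then $\sum_{j}\sum_{k\ge0}|u_j(k)|$ is transcendental unless the sign of every $u_j$ is ultimately periodic.*

**Proof.** Choose an algebraic block-diagonal realization with $cA^kE=(u_1(k),\dots,u_m(k))$, and let $\mathcal D=[-1,1]^m$. The sum equals $h(c)$. The dominant roots of each $u_j$ consist of at most one real root and at most one aperiodic conjugate pair. By nondegeneracy, distinct roots of $u_j$ have distinct powers. Hence $c$ is regular for even $P\ge n$ and the decomposition of $\mathcal D$ into segments. If $h(c)$ is algebraic, then Thm. 7 and Lem. 6 show that each $u_j$ has ultimately constant sign on each residue class modulo $P$. ∎

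## 4 Exact computations

### 4.1 Existence of robust positively invariant sets

The tails of the series $h(c)$ have computable geometric bounds. Thus, $h(c)$ can be compared with any algebraic number that is known to differ from it. Theorem 4 supplies this knowledge.

**Algorithm 1.** Comparison of an algebraic $\alpha>0$ with $\alpha^*$.

1. For every $c_j$, use Lem. 6 to test for an ultimately periodic worst-case sequence.
2. If there is one, compute $h(c_j)$ exactly. Otherwise, refine an enclosure of $h(c_j)$ until it excludes $1/\alpha$.
3. Return the sign of $\max_jh(c_j)-1/\alpha$.

**Theorem 9.** *Under Assums. 1 and 2, Alg. 1 terminates and returns the sign of $\alpha-\alpha^*$. In particular, the existence of a nonempty RPI set is decidable for algebraic $\alpha>0$. One can also decide whether $\alpha^*$ is algebraic and, if it is, compute it exactly.*

**Proof.** By Thm. 4, every value that is not computed exactly in step 2 is transcendental. It differs from $1/\alpha$, so the refinement terminates. The output is correct by (3), and it decides existence by [14, Thm. 6(ii)]. Finally, $\alpha^*$ is algebraic if and only if some algebraic $h(c_j)$ exceeds all transcendental ones. These comparisons terminate for the same reason. ∎

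### 4.2 Membership in the minimal invariant set

For a general target, even a single point, no list of relevant normals is given. Following [8], we first remove the effect of the nilpotent part of $A$ and then search for an algebraic separating hyperplane.

Let $\mathcal U_0$ be the span of $\mathcal R_\infty$, and put $\mathcal U:=A^n\mathcal U_0$, so that $A\mathcal U=\mathcal U$. For an algebraic polyhedron $\mathcal T$, define

$$\mathcal T':=\{x\in\mathcal U_0\mid A^nx\in\mathcal T\oplus(-\mathcal R_n)\}.$$

Since $\mathcal R_\infty=\mathcal R_n\oplus A^n\mathcal R_\infty$, the set $\mathcal R_\infty$ meets $\mathcal T$ if and only if it meets $\mathcal T'$. Compute rational numbers $\epsilon_k\to0$ with $\mathcal R_\infty\subseteq\mathcal R_k\oplus[-\epsilon_k,\epsilon_k]^n$, and enumerate all algebraic row vectors as $c^{(1)},c^{(2)},\dots$

**Algorithm 2.** Intersection test. For $k=1,2,\dots$, perform the following steps.

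1. If $\mathcal R_k$ meets $\mathcal T'$, return "yes".
2. If $\mathcal R_k\oplus[-\epsilon_k,\epsilon_k]^n$ does not meet $\mathcal T'$, return "no".
3. If $c^{(k)}$ is nonzero on $\mathcal U$, has an ultimately periodic worst-case sequence, and satisfies $h(c^{(k)})\le\inf_{x\in\mathcal T'}c^{(k)}x$, return "no".

**Theorem 10.** *Under Assums. 1 and 2, Alg. 2 decides whether $\mathcal R_\infty$ meets a given algebraic polyhedron. In particular, for algebraic $\alpha\in(0,\alpha^*]$, membership of an algebraic point in the mRPI set is decidable.*

**Proof.** Every step is effective by Lems. 5 and 6, and the answers in steps 1 and 2 are correct. If $c$ is nonzero on $\mathcal U$, then $cA^jE\ne0$ for infinitely many $j$. Since the origin is interior to $\mathcal D$, this implies $cx<h(c)$ for all $x\in\mathcal R_\infty$. Hence step 3 is correct as well.

Step 1 eventually applies if $\mathcal R_\infty$ meets $\mathcal T'$. Step 2 eventually applies if the compact set $\mathrm{cl}(\mathcal R_\infty)$ does not meet $\mathcal T'$. In the remaining case, $A^n\mathcal R_\infty$ and $A^n\mathcal T'$ are disjoint nonempty convex subsets of $\mathcal U$. They are separated by a row vector $c_0$ that is nonzero on $\mathcal U$.

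Then $c:=c_0A^n$ is nonzero on $\mathcal U$ and, for the appropriate sign of $c_0$, satisfies $h(c)=cz=\min_{x\in\mathcal T'}cx$ at any $z\in\mathrm{cl}(\mathcal R_\infty)\cap\mathcal T'$. By Lem. 5 and statement 2 of Thm. 7, an algebraic vector close to $c$ passes the test in step 3. ∎

## 5 Examples

We read all decimal entries as exact rational numbers.

**Example 1.** The eleven systems in [14, Tab. 1] have $n\le3$, so Thm. 4 covers them all. Ten of them have no aperiodic eigenvalue and hence a rational CSF. The remaining system, no. 10, has $E=I_3$, a cube as disturbance set, and

$$A=\begin{pmatrix}1&1&0\\0&1&1\\-0.77&-2.40&-1.59\end{pmatrix}.$$

Its eigenvalues are the roots of $100z^3-41z^2+22z-4$. There is one real root $\mu\in(0.22,0.23)$ and a nonreal pair $\lambda,\bar\lambda$ with $|\lambda|^2=0.04/\mu>\mu^2$. The rational root test shows that the polynomial is irreducible, so its Galois group is the symmetric group on the three roots. An identity $\lambda^j=\bar\lambda^j$ with $j\ge1$ would therefore imply $\lambda^j=\mu^j$, which is impossible. Hence $\lambda$ is aperiodic.

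Let $c\neq0$ be rational. By Galois conjugation, every component of $cA^k$ that is not identically zero contains all three roots. It thus changes sign infinitely often on every arithmetic progression, and no worst-case sequence is ultimately periodic. Consequently, the CSF of this system, enclosed in $[1.110404,\,1.110515]$ in [14], is transcendental. Its maximal RPI set is finitely determined for every algebraic scaling.

**Example 2.** Aperiodic dominant eigenvalues alone do not force transcendence. Let

$$A=\begin{pmatrix}0.5&0&0\\0&0.3&-0.4\\0&0.4&0.3\end{pmatrix},\qquad E=\begin{pmatrix}1\\1\\0\end{pmatrix},\qquad\mathcal D=[-1,1],$$

and $\mathcal X=\{x\mid|x_1+x_2|\le1,\ |x_2|\le1,\ |x_3|\le1\}$. For $c=(1\ \ 1\ \ 0)$, we have $cA^kE=2^{-k}(1+\cos k\vartheta)\ge0$ with $\cos\vartheta=3/5$. The constant sequence $d_k=1$ is worst-case and gives $h(c)=40/13$. The normals of the other two constraints have transcendental support values, but these are at most $2$. Thus, $\alpha^*=13/40$.

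## 6 Conclusion

For strictly stable systems with algebraic data and polytopic constraints that satisfy Assum. 2, an algebraic scaling can be critical only through an ultimately periodic disturbance. This makes the existence of nonempty RPI sets and membership in the mRPI set decidable, in particular for $n\le3$ and for generic systems of every order. We give no bound on the running time.

The case of arbitrary matrices is not settled here. The proof needs a periodic comparison with boundedly many mismatches on $[N,LN]$. We do not obtain one if a single switching decision depends on two independent rotations, as can happen for $n=4$ with two complex pairs of equal modulus. Nontrivial Jordan blocks on a circle with an aperiodic eigenvalue are also excluded by Assum. 2.

## A Supplementary proofs

**Proof of Lem. 3.** Multiplying all terms by a suitable power $M^{O(N)}$ makes them algebraic integers with $H=e^{O(N)}$. Since $M$ is an $S$-unit, this leaves the inequality in Lem. 2 unchanged apart from $H$. As $\epsilon$ is arbitrary, the inequality holds for the original terms with $e^{-o(N)}$ in place of $\gamma H^{-\epsilon}$, on every subfamily without a vanishing subsum. Moreover, $\prod_{v\in S}|a_j|_v=e^{o(N)}$ for $j\ge1$.

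Let $|\cdot|_{v_0}=|\cdot|^b$ be the absolute value of the given embedding, and set $C_1:=|S|C_0/b$. For large $N$, successively remove minimal nonempty vanishing subsums, called blocks, until none remains. There are three cases for a term $a_j$ with $j\ge1$.

- It lies in a block without $a_0$. Applying the inequality to this block with any one term omitted shows that all its terms have the same vector $\beta$.
- It lies in a block with $a_0$. Omitting $a_0$ gives $|a_j|_v\le e^{C_0N+o(N)}$ for all $v\in S$. Since $\beta_j$ has coordinate sum zero, $\tau_j\le C_1$.
- It lies in no block. The remaining terms have the same sum as all terms, so $|a_j|^b\le e^{-bTN+|S|C_0N+o(N)}$. Hence $\tau_j\ge T-C_1$.

If $C_1<\tau_j<T-C_1$, the terms with vector $\beta_j$ therefore form a union of blocks. ∎

**Proof of Lem. 5.** Let $P\ge n$ be a multiple of the order of the torsion subgroup of the group generated by all $\lambda/|\lambda|$. The $P$-th powers of a subgroup of rank at most one form a trivial or infinite cyclic group. By Assum. 2, every layer thus has one of the two forms in Def. 3, with a number $\theta$ that depends only on its modulus. It remains to find one $\theta_i$ for each $\mathcal W_i$.

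In case (a), decompose $\mathcal D$ into algebraic segments. Each $\mathcal W_i$ then has at most one nonzero sequence (4), up to sign. In case (b), one number $\theta$ serves for all moduli.

In case (c), leave $\mathcal D$ undecomposed. Among the aperiodic eigenvalues whose eigenvectors are not annihilated by $c$, choose $\lambda$ of largest modulus. By controllability, $\lambda^{Pk}$ occurs in every sequence (4) with $w\ne w'$. Every top layer is therefore of polynomial form or has modulus $|\lambda|^P$, and we use the number $\theta$ of that modulus. If there is no such $\lambda$, all layers are of polynomial form. ∎

**Proof of Lem. 6.** *Statement 1.* Split the values of a worst-case sequence into summands in the sets $\mathcal D_j$ by a fixed rule, and group the indices modulo $P$. This gives sequences of maximizers of $cB^kw$ in the sets $\mathcal W_i$. Conversely, fixed preimages turn such maximizers into a worst-case sequence. Both operations preserve ultimate periodicity, which proves sufficiency.

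For necessity, replace each maximizer by a fixed vertex of the smallest face containing it. Let the vertex $w$ be maximizing along an arithmetic progression. The points $k\theta_i$ along this progression are dense in $\mathbb R/\mathbb Z$, so every nonzero sequence $cB^k(w-w')$ has a nonnegative profile. If $w'$ is maximizing along another progression, the same applies with $w$ and $w'$ exchanged, and the sequence must be zero. Hence $w$ is maximizing for all large $k$.

*Statement 2.* The claim is elementary for a top layer $\rho^kp(k)$. Otherwise, $f(k\theta_i)$ is a nonzero Laurent polynomial in $e^{2\pi\mathrm ik\theta_i}$ with algebraic coefficients. Factoring it and applying Lem. 1 to the roots on the unit circle gives $|f(k\theta_i)|\ge k^{-C}$ beyond a computable bound. The lower layers are smaller than $\rho^k$ by a computable exponentially decaying factor.

*Statement 3.* Data as in Def. 3 can be found by exhaustive search, because each candidate can be checked by exact computation. By statements 1 and 2, the condition holds if and only if every $\mathcal W_i$ has a vertex $w_i$ for which all nonzero sequences $cB^k(w_i-w')$ have nonnegative profiles. This is decidable by real quantifier elimination. If it holds, then $w_i$ is maximizing from a computable index $k_0$ on, and

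$$h(c)=\sum_i\Big(\sum_{k<k_0}\max_{w\in\mathcal W_i}cB^kw+cB^{k_0}(I-B)^{-1}w_i\Big).$$

This number is algebraic and can be computed exactly. ∎
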